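# Newsvendor Problems with Demand Shocks and Nonconvex Costs: Exact Segmentation in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When demand is subject to shocks, a natural benchmark for a newsvendor is the best order plan in hindsight that changes its quantity only occasionally. Finding this plan is the optimal segmentation problem of change-point analysis. Capped regrets, fixed charges, and quantity discounts make the costs nonconvex, and for the standard outlier-resistant loss the published worst-case running time is cubic. We show that fast exact segmentation does not need convexity. Suppose that there is one product and that the costs are lower semicontinuous piecewise polynomials of fixed degree, with $n$ pieces in total. With a fee per change, an optimal plan can be found in $n^{1+o(1)}$ expected operations on every input, counting real arithmetic and fixed-degree root extraction as unit operations. A budget of $k$ segments multiplies the work by $k$. For piecewise linear costs, a deterministic algorithm updates the optimum as demands arrive, in $O(n\log^3 n)$ operations in total. Sharing change times among products is a real obstacle, even under absolute loss. Two products are at least as hard as the decision version of (min,+)-convolution. Under the Orthogonal Vectors hypothesis, no exponent below two works for every fixed number of products.

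***Subject Areas:*** *Change-Point Detection, Computational Complexity, Demand Shocks, Dynamic Programming, and Newsvendor Problem.*

## INTRODUCTION AND MOTIVATION

A seller of perishable goods commits to a quantity before demand is known. If the market shifts from time to time, no single quantity stays appropriate. A manager who reviews the demand record therefore wants to know when the quantity should have changed, what it should have been, and how much was lost by doing otherwise. One optimization problem answers all three questions: find the cheapest order plan with few changes.

O'Neil, Zhao, Sun, and Wei (2016) call this plan SSTOPT and use it as the benchmark for their weighted majority policy, WMNS. They note that how SSTOPT could reach its decisions is a question of theoretical interest, and they leave it open.

Their policy also indicates the right generality for the question. When a demand falls outside the estimated range, WMNS caps the regret charged to each expert. The cap keeps one freak demand from being mistaken for a shock, but it makes the loss nonconvex. Fearnhead and Rigaill (2019) show that some such cap is necessary: under an unbounded loss, a sufficiently extreme outlier always receives its own segment. Ordering charges, all-units discounts, and lump-sum stockout penalties are further sources of nonconvexity, and they are also discontinuous.

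In this article, we solve the problem for all of these costs. There are four results.

First, the value function of the dynamic program is small. For piecewise polynomial costs of fixed degree with $n$ pieces in total, it has $n^{1+o(1)}$ pieces, and for piecewise linear costs it has $O(n\log n)$ (Theorem 1). For the capped squared loss, known as the biweight loss, the published bound is $O(n^2)$.

Second, for such costs an optimal plan with a fee per change is found in $n^{1+o(1)}$ expected operations (Theorem 2). The answer is always exact, and the expectation is over the algorithm's own randomness. For the biweight loss the published bound is $O(n^3)$.

Third, for piecewise linear costs, including the capped regret of WMNS, the computation can be made deterministic and online, with $O(n\log^3 n)$ operations (Theorem 3).

Fourth, we identify where the difficulty does arise. When several products must change together, the problem encodes standard hard problems, even for the convex absolute loss and three segments (Theorem 4).

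## LITERATURE REVIEW

We first review work on order plans and segmentations. We then credit the techniques that we use.

### Demand Shocks and Optimal Segmentation

One stream of research designs ordering policies that compete with a switching plan. It builds on Littlestone and Warmuth (1994) and includes Zhang, Vovk, and Zhang (2014), O'Neil et al. (2016), and, for censored demand, Lugosi, Markakis, and Neu (2024). Its subject is regret against the plan, whereas ours is computing the plan.

A second stream computes optimal segmentations. The recursions of Bellman (1961) and Jackson et al. (2005) examine quadratically many segments. Weinmann, Storath, and Demaret (2015) obtain $O(n^2)$ time for absolute loss. Pruning methods (Killick, Fearnhead, & Eckley, 2012; Rigaill, 2015; Maidstone, Hocking, Rigaill, & Fearnhead, 2017) are fast on typical data, but their worst-case bounds are quadratic. Faster guarantees are available for approximate solutions (Guha, Koudas, & Shim, 2006) and for segment costs with few violations of the Monge inequalities (Chen, 2026).

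The closest work is Fearnhead and Rigaill (2019), who maintain the same value function as we do. For convex losses they prove that it has $O(n)$ pieces and obtain $O(n^2)$ time. For the biweight loss, which they recommend, their bounds are $O(n^2)$ pieces and $O(n^3)$ time (their Theorem 4.3 and Corollary 4.4).

Nonconvexity creates two obstacles. Two candidate cost functions can cross many times, so the argument that bounds the number of pieces in the convex case fails. Moreover, individual segments become hard to price. With integer demands and absolute loss capped at one, the optimal cost of a segment is its length minus the frequency of its mode. Answering $n$ such queries is at least as hard as multiplying two $\sqrt n\times\sqrt n$ Boolean matrices (Chan, Durocher, Larsen, Morrison, & Wilkinson, 2014). Our algorithms never ask for the optimal cost of an arbitrary segment.

### Lower Envelopes and Geometric Algorithms

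We use Davenport–Schinzel sequences (Szemerédi, 1974; Sharir & Agarwal, 1995). Lemma 3 is a standard way of combining envelopes; see Har-Peled (1999). Our count for linear pieces resembles the analysis of kinetic tournaments (Basch, Guibas, & Hershberger, 1999) and of the kinetic segment trees known in competitive programming. The sampling follows Clarkson and Shor (1989). The online algorithm uses the method of Bentley and Saxe (1980) and the hull tree of Overmars and van Leeuwen (1981), with the folklore addition of lazy affine updates.

Our contributions are the almost linear bound for envelopes of nonconvex partial sums, its use to carry out the whole dynamic program, and the reductions for several products.

## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

Table 1 lists the notation. There are $t$ periods, and ordering $q\in[m,M]$ in period $j$ costs $f_j(q)$. No operation count depends on the width of $[m,M]$.

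**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $d_j,\ f_j$ | Demand and cost function in period $j$ |
| $D$ | Fixed bound on the degree of each piece |
| $n$ | Total number of pieces of $f_1,\dots,f_t$ |
| $k$ | Permitted number of segments |
| $\lambda_j$ | Fee for changing the quantity in period $j$ |
| $S_{i,j}$ | $f_i+\dots+f_j$ |
| $e_i$ | Cost incurred before a segment that starts in period $i$ |
| $F_j,\ V_j$ | Value function after period $j$, and its minimum |

All cost functions in this section are real valued, lower semicontinuous, and piecewise polynomial of degree at most $D$. Such a function is given by breakpoints $m=x_0<\dots<x_r=M$, its value at each breakpoint, and a polynomial on each open interval between them. Its *size* $|f|$ is the smallest possible $r$.

This class is closed under sums and minima, and $|f+g|\le|f|+|g|$. Merging breakpoint lists computes $f+g$ or $\min\{f,g\}$, in shortest form, in $O(|f|+|g|)$ operations. An *operation* is a step of real arithmetic, a comparison, a draw of a random integer, or the extraction of the real roots of a polynomial of degree at most $D$. Square roots suffice for $D=2$, and no roots are needed for $D=1$.

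With underage cost $b$, overage cost $h$, and cap $C$, the main examples are
$$f_j(q)=\min\{b(d_j-q)^++h(q-d_j)^+,\ C\}\qquad\text{and}\qquad f_j(q)=\min\{(q-d_j)^2,\ C\}.$$
These are the capped regret and the biweight loss. Both have $n=O(t)$.

**Definition 1:** The *budget problem* minimizes $\sum_jf_j(q_j)$ over plans with at most $k-1$ changes. The *fee problem* minimizes $\sum_jf_j(q_j)+\sum_{j\ge2}\lambda_j\mathbf 1\{q_j\ne q_{j-1}\}$, where $\lambda_j\ge0$.

SSTOPT is the solution of the budget problem for the uncapped regret. Both problems reduce to the following task.

**Definition 2:** A *pass* outputs, for $j=1,\dots,t$, the minimum $V_j$ and a minimizer of
$$F_j(q)=\min_{1\le i\le j}\{e_i+S_{i,j}(q)\}.$$
The number $e_{j+1}$ is supplied after $V_j$ has been output.

Always take $e_1=0$. Conditioning on the start of the last segment shows that one pass with $e_i=V_{i-1}+\lambda_i$ solves the fee problem.

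The budget problem takes $k$ passes. In the first, $e_i=1+\sum_{s<i}\sup f_s$ for $i\ge2$, which excludes every start except $i=1$. In each later pass, $e_i$ is the value $V_{i-1}$ from the preceding pass.

To recover the plan, take a minimizer $q$ of $F_t$ and scan $i=t,t-1,\dots$ until $e_i+S_{i,t}(q)=V_t$. Then continue from period $i-1$, using the preceding pass in the budget problem. Each period is scanned once, so recovery takes $O(n)$ operations.

### The Size of the Value Function

One may regard every $q$ as a static expert and $F_j(q)$ as its score. The first theorem says that this continuum of scores always has a short description.

**Theorem 1:** Let $g_1,\dots,g_r$ have total size $n$, let $a_1,\dots,a_r$ be real numbers, and put
$$H=\min_{1\le j\le r}\{a_j+g_1+\dots+g_j\}.$$

(a) If $D=1$, then $|H|\le n(1+\lceil\log_2r\rceil)$.

(b) For each fixed $D$, $|H|\le n\rho(n)$, where $\rho$ is nondecreasing and $\rho(n)=\exp\big(O(\sqrt{\log n\log\log n})\big)$.

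Reversing the order of the periods shows that $F_j$ has this form. The proof is in Appendix A.

The intuition is that two partial sums close in time differ by a function with few breakpoints. Their common part may be complicated, but it has no effect on which of them is lower. We can therefore find the envelope of a block of periods first and add the common part afterward.

For a block $[l,r]$ of periods, define $E_{l,r}=\min_{l\le i\le r}\{e_i+S_{i,r}\}$. Theorem 1 applies to $E_{l,r}$, and for $l\le u<r$,
$$E_{l,r}=\min\{E_{l,u}+S_{u+1,r},\ E_{u+1,r}\},\qquad S_{l,r}=S_{l,u}+S_{u+1,r}.\tag{1}$$

### Piecewise Polynomial Costs

Writing out every $F_j$ could still take quadratic time. We avoid this with a routine for *running minima*. Given $g_0,g_1,\dots,g_r$, it minimizes each $G_j=g_0+\dots+g_j$ for $1\le j\le r$.

**Algorithm 1.** RUNMIN

*Step 1.* **Cut and shuffle.** The breakpoints of $g_0,\dots,g_r$ divide $[m,M]$ into points and open intervals, called *atoms*. Put the atoms in uniformly random order. For an atom $a$, write $\mu(a,j)=\inf_aG_j$. Process the first atom $a$ by setting $v_j=\mu(a,j)$ for all $j$.

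Repeat Steps 2 and 3 until all atoms have been processed.

*Step 2.* **Build envelopes.** At each node $\nu=[l,u]$ of a balanced binary tree on $\{1,\dots,r\}$, store $g_l+\dots+g_u$ and
$$H_\nu=\min_{l\le j\le u}\{g_l+\dots+g_j-v_j\}.$$

*Step 3.* **Report improvements.** If $N$ atoms have been processed, take the next $N$, or all that remain. For each of these atoms $a$, search downward from the root. Continue below $\nu=[l,u]$ only if $G_{l-1}+H_\nu$ is negative somewhere on $a$. When this test succeeds at a leaf $j$, record $\mu(a,j)$. After the whole batch, lower each $v_j$ to its smallest recorded value.

**Lemma 1:** Let $n\ge2$. Suppose that $g_1,\dots,g_r$ have total size at most $n$ and that $|g_0|\le n\rho(n)$. Then RUNMIN finds the minimum and a minimizer of every $G_j$ in $O(n\rho(n)\log^3n)$ expected operations.

The random order ensures that each $v_j$ is improved only rarely. The envelopes locate those improvements without inspecting the other pairs $(a,j)$.

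A pass starts with all $V_j=+\infty$ and calls PASS$(1,t)$. A minimizer is kept with every value.

**Algorithm 2.** PASS$(l,r)$

*Step 1.* **Handle one period.** If $l=r$, replace $V_l$ by $\min\{V_l,\ e_l+\min f_l\}$, output it, and return $E_{l,l}$ and $S_{l,l}$.

*Step 2.* **Solve the first half.** Otherwise, put $u=\lfloor(l+r)/2\rfloor$ and call PASS$(l,u)$.

*Step 3.* **Cross the middle.** Apply RUNMIN to $E_{l,u},f_{u+1},\dots,f_r$. For $u<j\le r$, replace $V_j$ by $\min\{V_j,\ \min(E_{l,u}+S_{u+1,j})\}$.

*Step 4.* **Solve the second half.** Call PASS$(u+1,r)$. Return $E_{l,r}$ and $S_{l,r}$, computed by (1).

**Theorem 2:** For lower semicontinuous piecewise polynomial costs of fixed degree and total size $n$, the fee problem is solved exactly in
$$n\exp\big(O(\sqrt{\log n\log\log n})\big)=n^{1+o(1)}$$
expected operations on every input. The budget problem takes at most $k$ times this bound.

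Lemma 1 and Theorem 2 are proved in Appendix B.

### Piecewise Linear Costs and Online Updating

RUNMIN looks at future periods. For piecewise linear costs, the following data structure makes that unnecessary.

**Lemma 2:** A lower semicontinuous piecewise linear function $G$ can be stored in a tree with the following deterministic costs, as long as the tree holds at most $U$ breakpoints. Building it takes $O(|G|\log U)$ operations. Adding a function $g$ of the same kind takes $O(|g|\log^2U)$. Finding the minimum and a minimizer takes $O(\log U)$.

After period $j$, the online algorithm holds a partition of $[1,j]$ into blocks whose lengths are decreasing powers of two. For each block $[l,r]$, it keeps $E_{l,r}$, $S_{l,r}$, and a tree that represents $E_{l,r}+S_{r+1,j}$.

**Algorithm 3.** ONLINE (period $j$)

*Step 1.* **Charge the new cost.** Add $f_j$ to every tree.

*Step 2.* **Merge blocks.** Append the block $[j,j]$. While the last two blocks have equal length, merge them by (1) and discard their trees. Build a tree for the last block $[l,j]$ from $E_{l,j}$.

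*Step 3.* **Report.** Output the smallest of the minima of the trees, with its minimizer.

**Theorem 3:** For lower semicontinuous piecewise linear costs of total size $n$, the fee problem is solved deterministically in $O(n\log^3n)$ operations, and the budget problem in $O(kn\log^3n)$. The optimal value for periods $1,\dots,j$ is output before $f_{j+1}$ is read.

The proofs are in Appendix C. A seller who uses the capped regret and a fee per change can thus keep an exact assessment of past shocks at $O(\log^3t)$ amortized operations per period.

For the capped regret with integer data, the bound also holds for ordinary word operations. Each $S_{i,j}$ is concave between consecutive demand values, so each $V_j$ is attained at a demand or an end of the range and is an integer. All linear pieces then have integer coefficients, and all stored numbers are fractions that occupy a constant number of words.

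## SEVERAL PRODUCTS WITH COMMON SHOCKS

A competitor's promotion may affect several products at once. Suppose that $d_j$ and $q_j$ are vectors with $p$ coordinates, and that revising the vector counts as one change. We take the simplest newsvendor cost, $\|q_j-d_j\|_1$, with nonnegative integer demands. For fixed $p$ and $k$, Bellman's recursion with running medians solves either problem in $O(t^2\log t)$ time.

We use two reference problems, both on the word RAM.

The *convolution test* takes integer sequences $\alpha,\beta,\gamma$ indexed by $0,\dots,N-1$, with entries in $[-W,W]$. It asks whether $\alpha(i)+\beta(j)+\gamma(i+j)\ge0$ whenever $i+j<N$. Up to signs, this is the problem MaxConv UpperBound of Cygan, Mucha, Węgrzycki, and Włodarczyk (2019). They show that a $T(N)$ algorithm for it computes (min,+)-convolutions in $O(T(\sqrt N)N\log N)$ time, up to factors polylogarithmic in $W$.

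The *Orthogonal Vectors hypothesis* states that for every $\varepsilon>0$ there is a $c$ with the following property. No $O(N^{2-\varepsilon})$ algorithm decides whether two sets of $N$ binary vectors of length $c\log_2N$ contain an orthogonal pair, one vector from each set. It follows from the Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 4:** Under absolute loss, the following statements hold both for the budget problem with $k=3$ and for the fee problem with the same fee in every period.

(a) The convolution test reduces in $O(N)$ time to one instance with two products, $t=O(N)$ periods, and integers polynomial in $N$ and $W$.

(b) Under the Orthogonal Vectors hypothesis, for every $\delta>0$ there is a fixed $p$ for which no $O(t^{2-\delta})$ algorithm exists, even with polynomially bounded integer data.

Part (a) is an unconditional reduction. It implies that an almost linear algorithm for two products would compute (min,+)-convolutions of polynomially bounded integers in $N^{3/2+o(1)}$ time, far below any bound known to us.

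The idea is that lengthening a segment by $i$ steps on the left and $j$ steps on the right can move the rank of one product's median by $i+j$ and the other's by $i-j$. Each product's cost is concave in this displacement. However, two large concave terms add up to a multiple of $(i+j)^2+(i-j)^2$, in which $i$ and $j$ no longer interact. What remains can be an arbitrary table indexed by $i+j$. Appendix D gives the proof.

## CONCLUDING REMARKS

For one product, the best plan with a fee per change can be computed in almost linear time under piecewise polynomial costs of fixed degree. The costs need not be convex or continuous. Protection against outliers and realistic purchasing terms therefore add little to the asymptotic cost of identifying demand shocks exactly. Sharing change times among products is harder, in the senses of Theorem 4.

Several limitations suggest further work. First, Theorem 2 counts operations on real numbers and not bit operations. Second, its algorithm is randomized and offline, and we do not know whether the biweight loss admits an equally fast online algorithm. Third, we do not know whether $\rho(n)$ can be replaced by a power of $\log n$. Finally, we report no experiments, and pruning methods may well remain faster on typical data.

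## SUPPORTING INFORMATION

### Appendix A: Proof of Theorem 1

**Part (a).** The breakpoints of $g_1,\dots,g_r$ divide $[m,M]$ into open *cells*. On a cell every partial sum is affine, so $H$ is concave there. Let $N$ be the number of affine pieces of $H$, counted separately in each cell. Then $|H|\le N$, and $N=n$ when $r=1$.

Split the list of functions into halves. Then $H=\min\{H',S+H''\}$, where $S$ is the sum of the first half and $H',H''$ are the envelopes formed within the two halves. Let $N',N''$ be their counts, each relative to its own cells.

Passing to the common cells adds at most one piece for each breakpoint of the other half. Thus $H'$ and $S+H''$ together have at most $N'+N''+n$ pieces on the common cells.

On one such cell, each of the two functions is concave, so it equals the minimum of its own affine pieces extended across the cell. Hence $H$ is the minimum of all these lines, and each line contributes at most one piece. Therefore $N\le N'+N''+n$. Summing over $\lceil\log_2r\rceil$ levels proves (a).

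**Part (b).** We use the following theorem of Szemerédi (1974). Fix $s$. A sequence on $B$ symbols with no equal neighbors and no alternating subsequence $xyxy\cdots$ of length $s+2$ has length $O(B\log^*B)$. We need only the weaker bound $O(B\log B)$.

**Lemma 3:** There is a $\kappa=\kappa(D)\ge2$ such that, for $B\ge2$, the minimum of at most $B$ functions of total size $U$ has size at most $\kappa U\log_2B$.

*Proof.* One function is a trivial case, so we may assume that there are exactly $B$. Sort their $U-B$ interior breakpoints, with multiplicity, and cut $[m,M]$ at every $B$th one. This gives at most $U/B$ open slabs. Each slab contains fewer than $B$ breakpoints and meets fewer than $2B$ pieces.

In one slab, remove the breakpoints and the roots of all nonzero differences of these pieces. Label each remaining point by the lowest piece defined there, breaking ties by a fixed order. Read the labels from left to right and merge repetitions.

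Suppose that two labels alternate at $D+4$ points. The inner $D+2$ points lie in the domains of both pieces, because domains are intervals. If the two polynomials are identical, this contradicts the tie rule. Otherwise their difference changes sign $D+1$ times, which is impossible.

The label sequence therefore has length $O(B\log B)$. Between consecutive label changes and original breakpoints, the minimum is a single polynomial, by continuity. Summing over the slabs proves the lemma. ∎

Fix $B\ge2$ and put $\theta=\kappa\log_2B$. Let $\rho_z$ be the supremum of $|H|/n$ over instances with $r\le B^z$, so that $\rho_0=1$.

Divide such an instance into at most $B$ consecutive groups of at most $B^{z-1}$ functions. Then $H=\min_i(S_i+H_i)$, where $H_i$ is the envelope formed within group $i$ and $S_i$ is the sum of all earlier functions. Since $|S_i|\le n$ and $\sum_i|H_i|\le\rho_{z-1}n$, Lemma 3 gives
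$$\rho_z\le\theta(B+\rho_{z-1}).$$
By induction, $\rho_z\le B(2\theta)^z$.

For $n\ge16$, choose $B=\lceil\exp\sqrt{\ln n\ln\ln n}\,\rceil$ and $z=\lceil\ln n/\ln B\rceil$. Then $r\le n\le B^z$ and $\ln(2\theta)=O(\ln\ln n)$. Hence $\ln\rho_z=O(\sqrt{\ln n\ln\ln n})$. Smaller $n$ affects only the constant. ∎

### Appendix B: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We first check correctness. At a node $\nu=[l,u]$,
$$G_{l-1}+H_\nu=\min_{j\in\nu}(G_j-v_j).$$
The test at $\nu$ therefore succeeds exactly when $\mu(a,j)<v_j$ for some $j\in\nu$. Call such a pair $(a,j)$ an *improvement*. Step 3 finds all improvements in the batch, so at termination $v_j=\inf G_j$.

With each value $\mu(a,j)$, record a point $x$ in the closure of $a$ at which the polynomial representing $G_j$ on $a$ equals $\mu(a,j)$. Lower semicontinuity gives $G_j(x)\le\mu(a,j)$. The point kept with the final $v_j$ is thus a minimizer.

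We now count operations. There are $O(n\rho(n))$ atoms and $O(\log n)$ rounds. Step 1 costs $O(n\rho(n)\log n)$.

Step 2 works upward. A node's envelope is the minimum of two functions: its left child's envelope, and its left child's sum plus its right child's envelope. By Theorem 1, the stored functions have total size $O(n\rho(n))$ on each level. Step 2 therefore costs $O(n\rho(n)\log n)$ per round.

In Step 3, the search carries the restriction of $G_{l-1}$ to $a$, which is a single polynomial. On moving to a right child, it adds the restriction of the left child's sum, found by binary search. To test a node, it locates $a$ among the breakpoints of $H_\nu$. It then checks the values at the breakpoints in $a$ and minimizes one polynomial on each open piece that meets $a$.

A visit thus costs $O(\log n)$, plus a constant for each breakpoint of $H_\nu$ in $a$. Atoms are disjoint, so the second kind of cost totals $O(\sum_\nu|H_\nu|)=O(n\rho(n)\log n)$ per round. There is one visit to the root for each atom, and there are $O(\log n)$ further visits for each improvement.

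Finally, fix $j$ and a round that starts with $N$ processed atoms. An atom in a given later position is an improvement only if it is strictly the best among itself and those $N$ atoms. By symmetry, this has probability at most $1/(N+1)$. The batch has at most $N$ atoms, so it has fewer than $r\le n$ improvements in expectation.

Each round therefore costs $O(n\rho(n)\log^2n)$ expected operations, and the lemma follows. ∎

**Proof of Theorem 2.** The value $V_j$ is the minimum of $e_i+\min S_{i,j}$ over $i\le j$. Step 1 of PASS covers $i=j$.

Each pair $i<j$ is separated by the midpoint of exactly one call. Step 3 of that call covers the pair, because
$$E_{l,u}+S_{u+1,j}=\min_{l\le i\le u}\{e_i+S_{i,j}\}.$$
This step occurs after $e_l,\dots,e_u$ are known and before $V_j$ is output. The pass is therefore correct.

Consider a call whose periods have total size $n'$. Theorem 1 gives $|E_{l,u}|\le n'\rho(n')$, so Lemma 1 applies. Apart from its recursive calls, the call costs $O(n'\rho(n)\log^3n)$ in expectation. The sizes $n'$ sum to at most $n$ on each of $O(\log n)$ levels. A pass thus costs $O(n\rho(n)\log^4n)$, which has the stated form. ∎

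### Appendix C: Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Use an AVL tree whose leaves are the breakpoints in increasing order. Leaf $x$ stores $G(x)$ and the affine piece to its right. By lower semicontinuity, $G$ attains its minimum at a leaf. For a node $\nu$, define
$$\varphi_\nu(s)=\min\{G(x)-sx:\ x\text{ is a leaf below }\nu\}.$$

Let $A$ and $B$ be the left and right children of $\nu$. The function $\varphi_A-\varphi_B$ is continuous and has finitely many linear pieces, all with positive slope. It therefore has a unique zero $s_\nu$. We have $\varphi_\nu=\varphi_A$ for $s\le s_\nu$, and $\varphi_\nu=\varphi_B$ for $s\ge s_\nu$.

Node $\nu$ stores its extreme breakpoints, the threshold $s_\nu$, and $y_\nu=\varphi_\nu(s_\nu)$. The minimum of $G$ is $\varphi_{\rm root}(0)$, and it is found by one descent that compares $0$ with the thresholds.

Adding $\alpha x+\gamma$ to all leaves below $\nu$ replaces each pair $(s,y)$ in that subtree by $(s+\alpha,y+\gamma)$. Such an addition can be stored as a tag and passed to the children when they are next visited.

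It remains to recompute $(s_\nu,y_\nu)$ when both subtrees are correct. Choose $\bar x$ strictly between the leaves of the two subtrees, and put $\psi_A(s)=\varphi_A(s)+s\bar x$ for every descendant $A$. This function is strictly increasing for nodes in the left subtree and strictly decreasing for nodes in the right subtree.

We maintain a node $A$ on the left and a node $B$ on the right such that the graphs of $\psi_A$ and $\psi_B$ meet at the required point. Initially they are the children of $\nu$. If both are internal, there are two cases.

- Suppose that $\psi_A(s_A)\le\psi_B(s_B)$. By monotonicity, $\psi_A\le\psi_B$ at $\min\{s_A,s_B\}$, so $s_\nu\ge\min\{s_A,s_B\}$. Replace the node with the smaller threshold by its right child.
- Otherwise, $\psi_A>\psi_B$ at $\max\{s_A,s_B\}$, so $s_\nu\le\max\{s_A,s_B\}$. Replace the node with the larger threshold by its left child.

In each case the child agrees with its parent at $s_\nu$, so the unique meeting point is preserved. If exactly one node is a leaf, evaluate its line at the other node's threshold to decide which child to take. If both are leaves, intersect their lines. The recomputation takes $O(\log U)$ operations.

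Building the tree from the bottom therefore costs $O(|G|\log U)$. To add $g$, first insert its breakpoints, obtaining the data for each new leaf from its predecessor's piece. For each open piece $(x,x')$ of $g$, add that affine function to all leaves strictly between $x$ and $x'$ and to the piece stored at $x$. For each breakpoint $x$ of $g$, add $g(x)$ to the value stored at $x$. Each insertion or addition, including rotations, needs $O(\log U)$ tags and recomputations. ∎

**Proof of Theorem 3.** Steps 1 and 2 preserve the stated contents of the trees. The minimum of $E_{l,r}+S_{r+1,j}$ over the blocks is $F_j$, so Step 3 is correct.

There are $O(\log n)$ trees at any time. By Theorem 1(a), each has $O(n\log n)$ leaves. Steps 1 and 3 thus cost $O(|f_j|\log^3n)$ in period $j$.

Blocks of a given length are disjoint, so their envelopes have total size $O(n\log n)$. Forming these envelopes and their trees costs $O(n\log^2n)$, and there are $O(\log n)$ lengths. One pass therefore costs $O(n\log^3n)$.

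For the budget problem, run the $k$ passes side by side. In period $j$, each needs only a value that the preceding pass output in period $j-1$. ∎

### Appendix D: Proof of Theorem 4

Both parts use a *table problem*. Fix $w\ge1$. An instance has a length $\ell\ge1$ and integer arrays $\alpha,\beta$ on $\{0,\dots,\ell\}$. For each $a=1,\dots,w$, it also has an integer table $\gamma_a$ that is zero outside $[-2\ell,2\ell]$, and two walks $x_a,y_a$ that start at $0$ and take $\ell$ steps of $\pm1$. We require $x_1(i)=y_1(i)=i$. Let $W\ge1$ bound the absolute values of the array and table entries. The task is to minimize
$$\Phi(i,j)=\alpha(i)+\beta(j)+\sum_{a=1}^w\gamma_a\big(x_a(i)+y_a(j)\big),\qquad 0\le i,j\le\ell.$$

**Lemma 4:** For fixed $w$, the table problem reduces in $O(\ell)$ time to either problem in Theorem 4, with $p=2w$ products, $O(\ell)$ periods, and integers polynomial in $\ell$ and $W$.

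*Proof.* Name the products $(a,+)$ and $(a,-)$, and put $L=16\ell p$. We start from the skeleton in Table 2. A *pair* consists of two consecutive identical periods, and pairs are numbered outward from the core.

**Table 2:** Skeleton demands, in time order.

| Block | Length | Demand for product $(a,\pm)$ |
|---|---|---|
| Left wall | $L$ periods | $2$ if $a=1$, otherwise $0$ |
| Left zone | $\ell$ pairs | $x_a(i)-x_a(i-1)$ in pair $i$ |
| Core | $L$ periods | $0$ |
| Right zone | $\ell$ pairs | $\pm(y_a(j)-y_a(j-1))$ in pair $j$ |
| Right wall | $L$ periods | $\pm2$ if $a=1$, otherwise $0$ |

In the fee problem, the skeleton fee is $5\ell p$. The cost of a partition uses optimal orders in each segment. These may be taken to be medians, and hence integers. Call a partition *proper* if it has three segments that contain the left wall, the core, and the right wall, respectively.

*The skeleton forces a proper partition.* In a proper partition, order the demand vectors of the three long blocks. Each zone period then costs $p$. The total is $4\ell p$, or $14\ell p$ with fees.

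Conversely, take a feasible partition that costs no more than this. It has at most three segments, since three fees cost $15\ell p$. In each long block some period is matched exactly, since otherwise the cost is at least $L$. So there are three segments, and their orders are the three block vectors in sequence.

These vectors have even entries, while zone demands have odd entries. The zones alone therefore cost at least $4\ell p$. It follows that every period of every long block is matched, and the partition is proper. Thus every improper partition costs at least one unit more than every proper one.

*The actual instance.* Put $K=4W$ and
$$A(i)=\alpha(i)+K\sum_ax_a(i)^2,\qquad B(j)=\beta(j)+K\sum_ay_a(j)^2.$$
Multiply the skeleton demands and the fee by a number $\Theta$, and add the following perturbations.

- In product $(1,+)$, add $A(i)-A(i-1)$ to both periods of left pair $i$, and $B(j)-B(j-1)$ to both periods of right pair $j$.
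- Index the core by $s=-L/2+1,\dots,L/2$. In core period $s$, add $K(2s-1)-2(\gamma_a(s)-\gamma_a(s-1))$ to product $(a,+)$, and $K(2s-1)$ to product $(a,-)$.

Let $\Delta$ be the sum of the absolute values of all perturbations, and take $\Theta=2\Delta+1$. The perturbations change the cost of any partition by at most $\Delta$, so every optimal partition is still proper. Some optimal partition splits no pair, because both periods of a split pair can be assigned to the cheaper of the two orders.

*The cost of a proper partition.* Suppose that the middle segment contains $i$ left pairs and $j$ right pairs. Each wall is a majority of its segment, so the wall vector is an optimal order there.

For the middle segment, fix a product $(a,\pm)$ and write $z_s$ for its core demands. They are nondecreasing in $s$, since consecutive differences are at least $2K-8W=0$. Positive zone demands lie above all of them, and negative zone demands lie below. Within the segment, positive zone demands outnumber negative ones by $2\sigma$, where $\sigma=x_a(i)\pm y_a(j)$ and $|\sigma|<L/2$.

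Hence $z_\sigma$ is a median, and this product's cost is
$$\sum_{\text{zone demands }d\text{ in the segment}}|d|\ +\ \sum_{s>\sigma}z_s-\sum_{s\le\sigma}z_s.$$
The difference of the last two sums changes by $-2z_\sigma$ when $\sigma-1$ is replaced by $\sigma$. Up to a constant, it therefore equals $-2K\sigma^2+4\gamma_a(\sigma)$ for product $(a,+)$, and $-2K\sigma^2$ for product $(a,-)$.

A zone period with perturbation $\eta$ costs $p\Theta-\eta$ in an outer segment. In the middle segment it contributes $p\Theta+\eta$ to the first sums. Moving a pair into the middle thus adds $4\eta$, and these additions telescope. Writing $x_a=x_a(i)$ and $y_a=y_a(j)$, the total cost is a constant plus
$$4A(i)+4B(j)+\sum_a\Big[4\gamma_a(x_a+y_a)-2K(x_a+y_a)^2-2K(x_a-y_a)^2\Big]=4\Phi(i,j).$$

The constant is found in $O(\ell)$ time by evaluating the partition with $i=j=0$. Finally, adding $2\Theta$ to every demand makes the demands nonnegative and changes no partition's cost. ∎

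**Part (a).** Take $w=1$ and $\ell=N-1$. Extend $\gamma$ by the value $2W$ on $N,\dots,2N-2$, so that pairs with $i+j\ge N$ have $\Phi\ge0$. The convolution test then has a positive answer exactly when $\min\Phi\ge0$. Apply Lemma 4.

**Part (b).** Suppose that some $\delta\in(0,1)$ permits an $O(t^{2-\delta})$ algorithm for every fixed $p$. Take any $c$, and two sets of $N$ binary vectors of length $c\log_2N$.

Split the coordinates into at most $\lceil8c/\delta\rceil$ groups of at most $\lceil(\delta/8)\log_2N\rceil$ bits. Index the groups by $a=2,\dots,w$, and put $\gamma_1=0$. Each group of bits is an integer below $R=2^{\lceil(\delta/8)\log_2N\rceil}$. Let $u_{i,a}$ and $v_{j,a}$ be these integers for vector $i$ of the first set and vector $j$ of the second, where $1\le i,j\le N$.

Put $\ell=2R^2N$. For $a\ge2$, choose walks with
$$x_a(2R^2i)=2Ru_{i,a},\qquad y_a(2R^2j)=2v_{j,a}.$$
Such walks exist because successive targets differ by even numbers smaller than $2R^2$.

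For $0\le u,v<R$, let $\gamma_a(2Ru+2v)$ be the inner product of the bit strings $u$ and $v$, and let all other entries be zero. Let $\alpha$ and $\beta$ be zero at positive multiples of $2R^2$ and one elsewhere. Then $\min\Phi=0$ exactly when an orthogonal pair exists.

The number of products depends only on $c$ and $\delta$, and $\ell=O(N^{1+\delta/4})$. By Lemma 4, the instance is decided in time $O(N^{(1+\delta/4)(2-\delta)})=O(N^{2-\delta/2})$. Since $c$ was arbitrary, this contradicts the hypothesis. ∎
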